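# Descending Gromov Hyperbolicity: Every Stationary Point Fits a Tree within a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to fit a tree to a finite metric is to run gradient descent on the distance matrix while penalizing a smoothed Gromov hyperbolicity. The objective is non-convex, and the existing guarantee covers only a global minimizer of an unsmoothed problem. We determine what the non-convexity costs. For a soft-minimum penalty based at a root, with $\ell_\infty$ fidelity, *every* stationary point on *every* input rounds to a tree of distortion at most twice the optimum, up to an additive term that the parameters make arbitrarily small. The classical approximation factor for this problem is three. The factor two is sharp, and no continuous penalty improves it. Without smoothing, local minima can be arbitrarily bad. We also show that stationary points are near-optimal along the whole trade-off between distortion and hyperbolicity, and that gradient descent approximates this trade-off within a constant factor in polynomial time.

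## 1 Introduction

Gromov's hyperbolicity $\delta(d)$ [9] records how badly a metric $d$ violates the four-point condition, and it vanishes exactly on tree metrics. It therefore offers a way to replace a search over tree topologies by a continuous problem: deform the distances until $\delta$ is small, and read off a tree. The target is the following problem from hierarchical clustering and phylogenetics.

**Problem 1.1 (Nearest tree metric).** Given a metric $d$ on a set $X$ of $n\ge4$ points, find a tree metric attaining
$$\mathrm{OPT}=\min_{T\text{ tree metric}}\|d-T\|_\infty .$$

Houedry, Courty, Martin-Baillon, Chapel and Vayer [10] approach it through the trade-off
$$\Lambda_\nu=\min\{\nu\|d-d'\|_\infty+\delta(d') : d'\le d,\ d'\text{ a metric}\}.\tag{1.1}$$
Their method, DeltaZero, smooths $\delta$ by log-sum-exp and applies gradient descent. They prove that for $\nu\ge 1/(2\log_2(n-2))$ a global minimizer of (1.1) improves on Gromov's worst-case bound. They also prove that $\delta$ is not convex. This leaves open whether descent reaches a good tree, and how that tree compares with OPT.

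**Tree fitting methods.** Agarwala et al. [1] give a 3-approximation for Problem 1.1 and show that ratios below $9/8$ are NP-hard. They fix the distances to a root and apply the optimal ultrametric fit of Farach, Kannan and Warnow [6]. Yim and Gilbert [16] bound the $\ell_1$ error in terms of average hyperbolicity. Continuous methods go back at least to De Soete's four-point penalty [4], and include gradient descent over ultrametrics [3] and over hyperbolic point configurations [15]. I know of no approximation guarantee for the stationary points of these methods. Some loss is to be expected, since even the set of optimal tree metrics can be disconnected [2].

**Contributions.** We analyze the soft-minimum smoothing of [10], taken at a designated root.

- Every stationary point yields a $(2+\xi)$-approximation for Problem 1.1, where $\xi>0$ is set by the parameters (Theorem 3.1). Nothing is assumed about the data, the root or the initialization.
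- The constant 2 is the exact threshold for penalty methods. It is also the exact threshold for traps in the space of trees itself (Theorem 4.1).
- Stationary points also compete with every $\varepsilon$-hyperbolic approximation of $d$ (Theorem 3.3). As a consequence, gradient descent solves (1.1) within a constant factor in polynomial time (Corollary 3.4).
- The unsmoothed problem (1.1) has arbitrarily bad local minima (Proposition 4.2). Beyond a factor of three, however, no barrier separates them from the optimal tree (Theorem 4.3).

Our objective keeps the $\ell_\infty$ fidelity and the constraint $d'\le d$ of (1.1). It differs from the implemented DeltaZero, which uses an $\ell_2$ fidelity, sums over all base points, and also penalizes inequalities that already hold. The factor 2 is a statement about stationary points and limits of gradient descent. We do not prove a polynomial bound on the time needed to reach it.

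Section 2 collects background. Section 3 states the objective and its guarantees, and Section 4 shows what cannot be improved. All proofs are in the appendices.

## 2 Background on $\delta$-hyperbolicity

### 2.1 Gromov products and the four-point condition

A *matrix* is a symmetric real array $D$ indexed by $X$, with zero diagonal. Adding a constant to a matrix changes only its off-diagonal entries. Metrics may have zero distances.

For four distinct points, consider the three sums
$$D_{xy}+D_{zv},\qquad D_{xz}+D_{yv},\qquad D_{xv}+D_{yz}.$$
Their *defect* is half the difference between the largest two. Let $\delta(D)$ be the largest defect. For a metric, this is its Gromov hyperbolicity. We call $D$ a *tree matrix* if $\delta(D)=0$.

Fix a root $w\in X$ and put $X'=X\setminus\{w\}$. The *level* of a pair $xy\subset X'$ is its Gromov product
$$s_{xy}=\tfrac12(D_{wx}+D_{wy}-D_{xy}).$$
The largest defect of a quadruple containing $w$ is
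$$\delta_w(D)=\max_{x,y,z\in X'\text{ distinct}}\big(\min\{s_{xy},s_{yz}\}-s_{xz}\big),$$
and $\delta_w\le\delta\le2\delta_w$ [9]. Facts of this kind extend from metrics to matrices, because adding a large constant makes any matrix a metric and changes no defect.

### 2.2 From a nearly hyperbolic matrix to a tree

Let $\bar s_{xy}$ be the maximum, over chains from $x$ to $y$ in $X'$, of the smallest level along the chain. Gromov's approximation $G_wD$ is the matrix with the same root row as $D$ and with levels $\bar s$. Write
$$\Delta(D)=\|D-G_wD\|_\infty=2\max_{xy}(\bar s_{xy}-s_{xy}),\qquad \ell=\lceil\log_2n\rceil .$$

**Theorem 2.1** ([9]; [8, Ch. 2]). *$G_wD$ is a tree matrix, $G_wD\le D$, and $\Delta(D)\le2\ell\,\delta_w(D)$.*

The triangle inequality need not be enforced during optimization, since it can be restored afterwards.

**Lemma 2.2.** *Given a matrix $D\le d$, one can compute in $O(n^3)$ time a metric $d'$ with $D\le d'\le d$ and $\delta(d')\le\delta(D)$.*

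For $D\le d$ we call $\|d-D\|_\infty$ the *error* of $D$. Define $\mathrm{Round}(D)$ by applying Lemma 2.2 to $G_wD$ and then adding half the resulting error to all distances. This is a tree metric, and
$$\|d-\mathrm{Round}(D)\|_\infty\le\tfrac12\big(\|d-D\|_\infty+\Delta(D)\big).\tag{2.1}$$

Finally, set
$$\tau_\varepsilon=\min\{\|d-D\|_\infty: D\le d,\ \delta(D)\le\varepsilon\}.$$
Then $\tau_0=2\,\mathrm{OPT}$. One inequality follows by subtracting OPT from an optimal tree metric, and the other from (2.1).

## 3 Stationary Points of Smoothed Hyperbolicity

For $\lambda>0$ put $\rho_{xy}=e^{-\lambda s_{xy}}$. Following [10], replace the minimum in $\delta_w$ by a soft minimum:
$$t_{xyz}=\frac1\lambda\log\frac{\rho_{xz}}{\rho_{xy}+\rho_{yz}},\qquad F_\lambda(D)=\frac12\sum_{(x,y,z)}(t_{xyz})_+^2 .$$
The sum runs over ordered triples of distinct points of $X'$. The function $F_\lambda$ is continuously differentiable. It vanishes exactly when $\rho$ is a metric, which is the condition of strong hyperbolicity [14] at the base point $w$.

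For $\mu>0$ and $\theta\in[\frac12,1]$, we minimize
$$\mathcal L(D,E)=\mu E+F_\lambda(D)\tag{3.1}$$
over the polyhedron $\mathcal P_\theta$ defined by
$$0\le d_{xy}-D_{xy}\le E,\qquad 0\le d_{wx}-D_{wx}\le\theta E\qquad(x,y\in X').$$
For $\theta=1$ this amounts to minimizing $\mu\|d-D\|_\infty+F_\lambda(D)$ over $D\le d$. The choice $\theta=\frac12$ is used in Section 3.2. A feasible point is *stationary* if no feasible direction has a negative derivative.

**Theorem 3.1.** *Let $(D,E)$ be any stationary point of (3.1), and put $\eta=\mu+(\log2)/\lambda$. Then*
$$\delta_w(D)\le\eta\qquad\text{and}\qquad E\le2\tau_0+\Delta(D).$$
*Consequently,*
$$\|d-\mathrm{Round}(D)\|_\infty\le2\,\mathrm{OPT}+2\ell\eta .$$

Since $\delta_w(d)\le2\,\mathrm{OPT}$, choosing $\eta\le\xi\,\delta_w(d)/(4\ell)$ gives distortion at most $(2+\xi)\mathrm{OPT}$. If $\delta_w(d)=0$, then $d$ is already a tree metric.

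### 3.1 What the soft minimum provides

Let $\Gamma_e=\partial F_\lambda/\partial D_e$ for each pair $e\subset X$. Call $e$ *loose* if $\Gamma_e>0$ and *tight* if $\Gamma_e<0$. At a stationary point, a loose pair has the largest error allowed, and a tight pair has error zero.

**Proposition 3.2.** *For every matrix $D$:*

1. *A point of $X$ belongs to a loose pair if and only if it belongs to a tight pair.*
2. *The ends of a loose pair $xy\subset X'$ are joined by a path in $X'$ made of tight pairs of level at least $s_{xy}$.*

The first property reflects the invariance of hyperbolicity under lengthening a pendant edge. Stationarity can exploit it because the distances to the root are variables, whereas the 3-approximation of [1] freezes them.

The second property comes from smoothing. A violated triple sends gradient to *both* arguments of the soft minimum, so the pairs that receive gradient form connected paths. A hard minimum sends it to only one argument.

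The proof of Theorem 3.1 merges the tight pairs in single-linkage order. If $E>2\tau_0+\Delta(D)$, each cluster carries a loose pair leading out of it, and the four-point condition of the unknown optimal tree shows that one such pair survives every merge. The survivors must all lead to the root, which forces $E\le2\tau_0$.

### 3.2 The whole trade-off

At moderate $\lambda$, the natural competitors are metrics of small positive hyperbolicity. They can be much closer to $d$ than any tree is. The next bound has no dependence on $n$.

**Theorem 3.3.** *Let $\varepsilon>0$, $\lambda=(\log 2)/\varepsilon$, $\theta=\frac12$ and $0<\mu\le\varepsilon$.*

1. *Every stationary point of (3.1) satisfies $E\le4\tau_\varepsilon+16\varepsilon$ and $\delta(D)\le2\varepsilon+2\mu$.*
2. *Run Algorithm 1 below from a point with objective value $\mu H$. All but at most $64\,n^5\,2^{4H/\varepsilon}H/\mu$ iterates satisfy $E\le4\tau_\varepsilon+18\varepsilon$ and $\delta(D)\le2\varepsilon+4\mu$.*

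**Corollary 3.4.** *For $1/(2\ell)\le\nu\le1$, polynomially many gradient steps, followed by Lemma 2.2, produce a metric whose value in (1.1) is at most $52\Lambda_\nu$. For smaller $\nu$, Gromov's tree has value at most $3\Lambda_\nu$. For larger $\nu$, the metric $d$ itself is optimal.*

### 3.3 Optimization procedure

**Algorithm 1.**

> **Input:** a metric $d$, a root $w$, parameters $\lambda,\mu,\theta$, and any $(D,E)\in\mathcal P_\theta$.
>
> 1. Repeat: replace $(D,E)$ by the Euclidean projection of $(D,E)-n^{-3}\nabla\mathcal L(D,E)$ onto $\mathcal P_\theta$.
> 2. Return $D$ and the tree metric $\mathrm{Round}(D)$.

**Proposition 3.5.** *The objective does not increase, the iterates $(D_k,E_k)$ are bounded, and all their limit points are stationary. Hence, from any initialization,*
$$\limsup_{k\to\infty}\|d-\mathrm{Round}(D_k)\|_\infty\le2\,\mathrm{OPT}+2\ell\eta .$$

**Computational complexity.** A gradient costs $O(n^3)$ operations, and sampling triples gives an unbiased estimate of it. For fixed $E$ the projection is entrywise clipping. The best $E$ minimizes a convex piecewise quadratic function of one variable, so the projection costs $O(n^2\log n)$. No shortest-path computation is needed, and the step size does not depend on $\lambda$.

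## 4 Sharpness and the Unsmoothed Landscape

**No penalty improves the factor two.** The obstruction lies in the geometry of tree space. A *trap* is a nonempty compact set $\mathcal K$ of tree matrices $\le d$, all with the same error $E_{\mathcal K}$, that is isolated in the following sense: for some $r>0$, every tree matrix $\le d$ with error at most $E_{\mathcal K}$ and within $\ell_\infty$ distance $r$ of $\mathcal K$ belongs to $\mathcal K$. A continuous path of such trees cannot leave a trap without increasing the error.

**Theorem 4.1.**

1. *For every metric $d$, every trap has error at most $2\tau_0$.*
2. *For every $\xi>0$ there is a metric $d$ on eight points with a trap of error at least $(2-\xi)\tau_0$. Moreover, there is $c>0$ with the following property. Let $\mu>0$, and let $F\ge0$ be any continuous function that vanishes on tree matrices and exceeds $2\mu$ wherever $\delta\ge c$. Then $\mu\|d-D\|_\infty+F(D)$ has a local minimizer on $\{D\le d\}$ with error at least $(2-\xi)\tau_0$.*

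The hypothesis on $F$ says only that the penalty is strong enough to enforce tree-likeness. It holds for $F_\lambda$ when $\lambda$ is large and $\mu$ is small.

**Smoothing is necessary.**

**Proposition 4.2.** *For every $\nu\in(0,1]$ and $a\ge2$, there is a metric on four points for which (1.1) has a local minimizer of value at least $a\Lambda_\nu$.*

Such minima are plateaus. The next theorem concerns the exact hyperbolicity, with no root and no smoothing.

**Theorem 4.3.** *If $E\ge3\tau_0$, then for every $\varepsilon\ge0$ the set*
$$\{D:\ 0\le d-D\le E,\ \delta(D)\le\varepsilon\}$$
*is path-connected.*

Thus any matrix with error at least $3\tau_0$ can be deformed, through matrices, into an optimal tree matrix without ever exceeding its initial error or its initial hyperbolicity. The path is a tropical line segment between matrices of Gromov products. Ultrametrics are known to be tropically convex (see [13]). The proof shows that, with base points taken in the injective hulls, the sublevel sets of $\delta$ are tropically star-shaped about every tree.

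## 5 Conclusion and Discussion

The soft minimum was introduced in [10] to make hyperbolicity differentiable. It also changes the landscape. With a hard minimum, local minima can be arbitrarily bad. With the soft minimum in (3.1), all stationary points are within a factor of two, which is the best that the geometry of tree space allows.

Three questions remain open here. The first is how fast gradient descent approaches the factor two. The second is whether a comparable guarantee holds when the penalty is summed over all base points. The third is what happens with a least-squares fidelity.

## A Restoring the triangle inequality

A function $f$ on a finite metric space $Y$ is *admissible* if $f(u)+f(v)\ge d_Y(u,v)$ for all $u,v$, including $u=v$. It is *extremal* if it is pointwise minimal among admissible functions. We use the following standard facts about injective hulls ([5]; [11, Proposition 1.3 and Section 3]).

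- **(H1)** There is a continuous map $\pi_Y$ sending each admissible $f$ to an extremal function $\pi_Y(f)\le f$. Extremal functions take values in $[0,\operatorname{diam}Y]$.
- **(H2)** If $f$ is extremal, adjoining to $Y$ a point at distances $f$ gives a metric space with the same hyperbolicity.

**Proof of Lemma 2.2.** Choose $c\ge0$ such that $D+2c$ is a metric, and realize it on points $p_x$, $x\in X$. We adjoin points $q_x$ one at a time, maintaining
$$d_Y(p_y,p_z)\le2c+d_{yz},\qquad d_Y(p_y,q_z)\le c+d_{yz},\qquad d_Y(q_y,q_z)\le d_{yz}.$$
To adjoin $q_x$, set $f(p_y)=c+d_{xy}$, and set $f(q_y)=d_{xy}$ for the points $q_y$ already present. This function is admissible by the triangle inequality for $d$. Lowering its coordinates one after another as far as possible gives an extremal function in $O(n^2)$ time. Place $q_x$ at these distances.

Put $d'_{xy}=d_Y(q_x,q_y)$. Then $d'\le d$, and $\delta(d')\le\delta(D)$ by (H2). Since $d_Y(p_x,q_x)\le c$, we also have $d'_{xy}\ge d_Y(p_x,p_y)-2c=D_{xy}$. ∎

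## B Proofs of Theoretical Results

Call a triple $(x,y,z)$ *active* if $t_{xyz}>0$. It then satisfies $s_{xy},s_{yz}>s_{xz}$. Under a variation of $D$,
$$\dot t_{xyz}=\frac{\rho_{xy}\dot s_{xy}+\rho_{yz}\dot s_{yz}}{\rho_{xy}+\rho_{yz}}-\dot s_{xz},\qquad \dot F_\lambda=\sum_{\text{active}}t_{xyz}\,\dot t_{xyz}.\tag{B.1}$$

### B.1 Proof of Proposition 3.2

Adding a constant to all distances from a point $x\in X'$ changes no level. Adding it to all distances from $w$ shifts all levels equally. Neither operation changes $F_\lambda$. Hence $\sum_{y\ne x}\Gamma_{xy}=0$ for every $x\in X$, which proves (1).

For an active triple $(x,y,z)$, call $xz$ its *base* and $xy,yz$ its *legs*. Changing $D_e$ for $e\subset X'$ affects only the level $s_e$, at rate $-\frac12$. By (B.1), an active triple therefore contributes a strictly positive amount to $\Gamma$ on its base, and a strictly negative amount on each leg.

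We claim that if $e$ is a base or a leg of some active triple, then its ends are joined by tight pairs in $X'$ of level at least $s_e$. We use induction on decreasing level. If $e$ is not a base of any active triple, then $\Gamma_e<0$ and $e$ itself is such a path. Otherwise, take an active triple with base $e$. Its two legs have strictly larger level, and we concatenate their paths.

A loose pair in $X'$ must be a base, so (2) follows. ∎

### B.2 Proof of Theorem 3.1

**Step 1: the hyperbolicity.** Let $(D,E)$ be feasible and let $(x,y,z)$ be active. Consider the direction that raises $E$ at rate 1 and lowers $D_e$ at rate 1 for every $e\subset X'$ with $s_e\le s_{xz}$. The whole ray in this direction is feasible. It raises the levels of these pairs at rate $\frac12$.

If a leg of an active triple is raised, then so is its base. Thus $\dot t\le0$ for all active triples, and $\dot t=-\frac12$ for both $(x,y,z)$ and $(z,y,x)$. Therefore
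$$\dot{\mathcal L}\le\mu-t_{xyz}.\tag{B.2}$$
At a stationary point, every $t_{xyz}$ is thus at most $\mu$. The soft minimum is at least the minimum less $(\log2)/\lambda$, so $\delta_w(D)\le\eta$.

**Step 2: comparison with an optimal tree.** Let $(D,E)$ be stationary. Write $\tau=\tau_0$ and $\Delta=\Delta(D)$, and suppose for a contradiction that
$$E>2\tau+\Delta.\tag{B.3}$$

Let $Z$ be the set of points of $X'$ that lie in a loose or tight pair. It is nonempty, since otherwise $\Gamma=0$ and the direction towards $(d,0)$ has derivative $-\mu E<0$. By Proposition 3.2(1), every point of $Z$ lies in a loose pair.

Take a tree matrix between $d-\tau$ and $d$, and add $(1-\theta)E$ to all its distances from $w$. The result $T$ is again a tree matrix. By stationarity, loose entries of $D$ are at their lower bounds and tight entries are at their upper bounds. Hence
$$
\begin{aligned}
T_e-D_e&\le E &&\text{for every pair } e,\\
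T_e-D_e&\ge E-\tau &&\text{for loose } e,\\
T_e-D_e&\le 0 &&\text{for tight } e\subset X',\\
T_e-D_e&\le(1-\theta)E &&\text{for tight } e\ni w.
\end{aligned}\tag{B.4}
$$

For this proof only, set $T_{xx}=-M$, where $M$ is large. Adding $M$ to all entries, diagonal included, then gives a tree metric. So $T$ satisfies the four-point inequality even when points are repeated.

Write $h_x=D_{wx}$. For an ordered loose pair $p=(c,z)$ with $c\in Z$, define
$$f_p(x)=T_{xz}-h_x+k_p\quad(x\in Z),\qquad k_p=h_c-D_{cz}.$$
Set $\sigma_p=s_{cz}$ if $z\ne w$, and $\sigma_p=-\infty$ if $z=w$. We record three facts.

- By (B.4), $f_p(c)=T_{cz}-D_{cz}\ge E-\tau$.
- If $z=w$, then $k_p=0$ and $f_p(x)=T_{xw}-D_{xw}$.
- If $z\ne w$, then $k_p=2\sigma_p-h_z$. Also $f_p(z)<E-\tau$, provided $M$ is large enough.

**Step 3: an exchange inequality.** *Let $p_i=(c_i,z_i)$, $i=1,2$, be two such pairs, and write $f_i,k_i,\sigma_i$ for their data. Suppose that $c_1$ and $c_2$ are joined by a chain in $X'$ whose levels are at least $\max(\sigma_1,\sigma_2)$. Let $xy\subset Z$ be tight with $s_{xy}\ge\max(\sigma_1,\sigma_2)$, and suppose that $f_1(x),f_2(y)\ge E-\tau$. Then*
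$$f_1(x)-f_2(x)\le f_1(y)-f_2(y).\tag{B.5}$$

Inequality (B.5) says that $T_{xz_1}+T_{yz_2}\le T_{xz_2}+T_{yz_1}$. Suppose it fails. Then $z_1\ne z_2$, and the four-point inequality together with (B.4) gives
$$T_{xz_1}+T_{yz_2}\le T_{xy}+T_{z_1z_2}\le D_{xy}+D_{z_1z_2}+E .$$
With $Q=D_{z_1z_2}+k_1+k_2$, it follows that
$$2(E-\tau)\le f_1(x)+f_2(y)\le E-2s_{xy}+Q.\tag{B.6}$$

If $z_2=w$, then $Q=2\sigma_1\le2s_{xy}$. The case $z_1=w$ is symmetric.

If neither is $w$, then $Q=2\sigma_1+2\sigma_2-2s_{z_1z_2}$. The chain $z_1,c_1,\dots,c_2,z_2$ shows that $\bar s_{z_1z_2}\ge\min(\sigma_1,\sigma_2)$. Hence $2s_{z_1z_2}\ge2\min(\sigma_1,\sigma_2)-\Delta$, and
$$Q\le2\max(\sigma_1,\sigma_2)+\Delta\le2s_{xy}+\Delta .$$

In all cases (B.6) gives $E\le2\tau+\Delta$, contrary to (B.3). This proves (B.5).

**Step 4: merging clusters.** Start from the graph on $Z$ with no edges. Insert the tight pairs contained in $Z$ one at a time, in order of non-increasing level. We show that at all times every component $C$ has a *witness*: an ordered loose pair $p=(c,z)$ with $c\in C$ and
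$$f_p\ge E-\tau\quad\text{on all of }C .$$
By the facts in Step 2, a witness always has $z\notin C$, and every initial singleton has a witness.

Suppose that the next edge $xy$, of level $\sigma$, joins different components $C_1\ni x$ and $C_2\ni y$, with witnesses $p_1$ and $p_2$. All tight pairs of level greater than $\sigma$ have been inserted. If $\sigma_i>\sigma$, Proposition 3.2(2) would place $z_i$ in $C_i$. Therefore $\sigma_1,\sigma_2\le\sigma$.

All inserted edges have level at least $\sigma$, and they now connect $c_1$ to $c_2$. So the level and chain hypotheses of Step 3 hold for $xy$ and for every inserted edge of $C_1\cup C_2$.

Put $\varphi=f_1-f_2$. Step 3 gives $\varphi(x)\le\varphi(y)$, so $\varphi(y)\ge0$ or $\varphi(x)\le0$. By symmetry, assume $\varphi(y)\ge0$. Let $y'y''$ be an inserted edge of $C_2$ with $\varphi(y')\ge0$. Then
$$f_1(y')\ge f_2(y')\ge E-\tau,\qquad f_2(y'')\ge E-\tau,$$
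and Step 3 gives $\varphi(y'')\ge\varphi(y')\ge0$. Since $C_2$ is connected, $f_1\ge f_2\ge E-\tau$ on all of $C_2$. Thus $p_1$ is a witness for $C_1\cup C_2$.

**Step 5: the root.** Once all edges are inserted, Proposition 3.2(2) shows that every witness has $z=w$. So $w$ lies in a loose pair, and
$$T_{xw}-D_{xw}\ge E-\tau\qquad\text{for all }x\in Z .$$
By Proposition 3.2(1), some pair $wy$ is tight, and then $y\in Z$. Now (B.4) gives $E-\tau\le(1-\theta)E$. Hence $E\le\tau/\theta\le2\tau$, which contradicts (B.3).

We have proved $E\le2\tau_0+\Delta$. By (2.1) and Theorem 2.1, the distortion of $\mathrm{Round}(D)$ is at most $\tau_0+\Delta\le2\,\mathrm{OPT}+2\ell\eta$. ∎

### B.3 Proof of Proposition 3.5

Each $t=t_{xyz}$ is a soft minimum of two linear forms in $D$, each of Euclidean norm 1. It is therefore concave, with $\|\nabla t\|_2\le1$. Combine $t(D+V)\le t(D)+\langle\nabla t,V\rangle$ with the inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$, and sum over triples. This gives
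$$F_\lambda(D+V)\le F_\lambda(D)+\langle\nabla F_\lambda(D),V\rangle+\tfrac{n^3}2\|V\|_2^2 .$$

Let $P=(D,E)$ be an iterate. The next iterate $P^+$ minimizes the corresponding quadratic upper bound on $\mathcal L$ over $\mathcal P_\theta$. Hence, whenever $P+W\in\mathcal P_\theta$,
$$\mathcal L(P^+)\le\mathcal L(P)+\langle\nabla\mathcal L(P),W\rangle+\tfrac{n^3}2\|W\|_2^2.\tag{B.7}$$
Strong convexity of the upper bound also gives $\mathcal L(P^+)\le\mathcal L(P)-\frac{n^3}2\|P^+-P\|_2^2$.

The iterates are bounded because $E\le\mathcal L/\mu$, and the step lengths tend to zero because $\mathcal L\ge0$. Every limit point is therefore a fixed point of the continuous update map, that is, a stationary point. The last assertion follows from Theorem 3.1, since the right-hand side of (2.1) is continuous in $D$. ∎

### B.4 Proof of Theorem 3.3

**A competitor with zero penalty.** Take a matrix attaining $\tau_\varepsilon$. Its exponentiated levels satisfy $\rho_{xz}\le2\max(\rho_{xy},\rho_{yz})$. By Frink's lemma [7], the shortest-path metric of such a function lies between $\rho/4$ and $\rho$. Replace $\rho$ by this metric $\rho^*$ and keep the root row. Levels rise by at most $2\varepsilon$, so we obtain a matrix $D^*\le d$ with error
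$$\tau\le\tau_\varepsilon+4\varepsilon .$$

**A descent direction.** Let $(D,E)\in\mathcal P_{1/2}$ satisfy $E\ge4\tau+\gamma$, where $0<\gamma\le1/\lambda$. From now on $s$ and $\rho$ refer to $D$. Put $r=d-D$, $r^*=d-D^*$ and $K=e^{\lambda E}$. For $x\in X$ let
$$g_x=r_{wx}-r^*_{wx}\in[-\tau,E/2],\qquad u_x=e^{-\lambda g_x}\in[K^{-1/2},K^{1/4}],$$
so that $g_w=0$. For distinct $x,y\in X$ define
$$V_{xy}=2\sqrt{u_xu_y}\,\Big(e^{\lambda(r_{xy}-r^*_{xy})/2}-\cosh\frac{\lambda(g_x-g_y)}2\Big).$$
Equivalently, $V_{wx}=1-u_x$, and $V_{xy}=2\rho^*_{xy}/\rho_{xy}-u_x-u_y$ on $X'$.

In the direction $V$ we therefore have $\dot s=1-\rho^*/\rho$. For an active triple, (B.1) gives
$$\dot t_{xyz}=\frac{\rho^*_{xz}}{\rho_{xz}}-\frac{\rho^*_{xy}+\rho^*_{yz}}{\rho_{xy}+\rho_{yz}}\le0,$$
because $\rho^*$ is a metric and $\rho_{xz}>\rho_{xy}+\rho_{yz}$. Thus $\langle\nabla F_\lambda,V\rangle\le0$.

**Feasibility.** Let $\kappa=\lambda\gamma/(4K)$. We claim that
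$$(D+\alpha V,\ E-\alpha\kappa)\in\mathcal P_{1/2}\qquad\text{for }0\le\alpha\le\gamma/(12K).\tag{B.8}$$

We have $|V_e|\le2K$, and
$$V_e\le2K^{1/4}(e^{\lambda r_e/2}-1)\le\lambda Kr_e .$$
So $\alpha V_e\le r_e$, which gives the upper constraints.

For the lower constraints, first suppose that the slack at $e$ exceeds $\gamma/4$. The constraint then remains satisfied, since $\alpha(2K+\kappa)\le\gamma/4$. If the slack is at most $\gamma/4$, it suffices to show $V_e\ge\kappa$. There are two cases.

- If $e=xy\subset X'$, then $r_e-r_e^*\ge E-\tau-\gamma/4\ge E/2+\tau+\gamma/4$, while $|g_x-g_y|\le E/2+\tau$. The bracket in the definition of $V_e$ is thus at least $\lambda\gamma/8$, and $V_e\ge\kappa$.
- If $e=wx$, then $g_x\ge E/2-\tau-\gamma/4\ge\gamma/4$. So $V_e=u_x(e^{\lambda g_x}-1)\ge\kappa$.

This proves (B.8). The derivative of $\mathcal L$ in the direction $(V,-\kappa)$ is at most $-\mu\kappa$.

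**Stationary points.** If $E>4\tau$, the construction applies for some $\gamma>0$, so the point is not stationary. Hence stationary points satisfy $E\le4\tau\le4\tau_\varepsilon+16\varepsilon$. Theorem 3.1 gives $\delta(D)\le2\delta_w(D)\le2\varepsilon+2\mu$. This proves (1).

**Rate.** Every iterate has $E\le H$, so $K\le2^{H/\varepsilon}$.

Suppose that an iterate has $E\ge4\tau+1/\lambda$. Take $\gamma=1/\lambda$, and note that $\|(V,-\kappa)\|_2^2\le2n^2K^2$. Apply (B.7) to $W=\alpha(V,-\kappa)$ with $\alpha=\mu/(8n^5K^3)$, which (B.8) allows because $\mu\lambda\le1$. The objective decreases by at least $\mu^2/(64n^5K^4)$.

Suppose instead that some $t_{xyz}\ge2\mu$. The direction in (B.2) has derivative at most $-\mu$ and squared norm at most $n^2$. By (B.7), the objective decreases by at least $\mu^2/(2n^5)$.

The total decrease is at most $\mu H$, so at most $64n^52^{4H/\varepsilon}H/\mu$ iterates are of either kind. All others satisfy
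$$E\le4\tau_\varepsilon+16\varepsilon+\varepsilon/\log 2\le4\tau_\varepsilon+18\varepsilon,\qquad\delta(D)\le2(\varepsilon+2\mu).\qquad∎$$

### B.5 Proof of Corollary 3.4

Let $H=\Delta(d)$. We may assume $H>0$. The levels of $d$ differ from those of an optimal tree metric by at most $\frac32\mathrm{OPT}$, and the latter satisfy $\bar s=s$. Hence $H\le6\,\mathrm{OPT}=3\tau_0$, which is the argument of [1].

Let a minimizer of (1.1) have error $\tau^*$ and hyperbolicity $\varepsilon^*$, so that $\Lambda_\nu=\nu\tau^*+\varepsilon^*$. By Theorem 2.1,
$$H\le3\tau_0\le3(\tau^*+2\ell\varepsilon^*).$$

Gromov's tree $G_wd$ is a metric, and its value is $\nu H$. If $\nu\le1/(2\ell)$, this is at most $3\Lambda_\nu$. If $\nu\ge1$, then $d$ is optimal, because $\delta(d)\le\delta(d')+\|d-d'\|_\infty$ for all $d'\le d$.

In the remaining range, $H/(6\ell)\le\Lambda_\nu\le H$. Try each value $\varepsilon=2^jH/(6\ell)\le2H$ with $j\ge0$, taking $\mu=\varepsilon$ and the other parameters as in Theorem 3.3. Start from $(G_wd,H)$, whose objective value is $\mu H$. Since $H/\varepsilon\le6\ell$, the iteration bound in Theorem 3.3(2) is polynomial in $n$.

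One of these values of $\varepsilon$ lies in $[\Lambda_\nu,2\Lambda_\nu]$. For it, $\tau_\varepsilon\le\tau^*$, and some iterate satisfies
$$\nu\|d-D\|_\infty+\delta(D)\le4\nu\tau^*+24\varepsilon\le52\Lambda_\nu .$$
Select the best iterate over all runs and apply Lemma 2.2. ∎

### B.6 Proof of Theorem 4.1

**Traps persist under penalization.** Let $\mathcal K$ be a trap, and let $r>0$ be any radius for which the definition holds. Let $N$ be the compact set of matrices $D\le d$ within distance $r$ of $\mathcal K$. On the points of $N$ at distance exactly $r$, the continuous function
$$\max\{\delta(D),\ \|d-D\|_\infty-E_{\mathcal K}\}$$
is positive. It is therefore at least some $c>0$ there.

Let $F\ge0$ be continuous, zero on tree matrices, and greater than $\mu E_{\mathcal K}$ wherever $\delta\ge c$. Then $\mu\|d-D\|_\infty+F(D)$ equals $\mu E_{\mathcal K}$ on $\mathcal K$, and is strictly larger at distance $r$. A minimizer over $N$ is thus a local minimizer on $\{D\le d\}$. Its error is at least $E_{\mathcal K}-r$.

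**Proof of (1).** We have $F_\lambda\ge(\delta/2-(\log2)/\lambda)_+^2$. So the preceding argument applies to $F_\lambda$ for all large $\lambda$ and small $\mu$. The local minimizer, together with its error, is a stationary point on $\mathcal P_1$. Theorem 3.1 gives $E_{\mathcal K}-r\le2\tau_0+2\ell\eta$. Let $\eta\to0$ and then $r\to0$.

**Proof of (2).** Let $X=\{1,2,3,4\}\times\{0,1\}$. Take the binary tree whose central edge separates the two copies of $\{1,2,3,4\}$, with cherries $\{1,2\}$ and $\{3,4\}$ in each copy. Give its pendant edges length 10 and its five internal edges length $\zeta\in(0,1)$. Let $B$ be its metric, whose off-diagonal entries lie in $[20,20+3\zeta]$.

Call a pair $\{(a,i),(b,j)\}$ *far* if $|a-b|\ge2$, and *near* otherwise. Define $d$ by adding 2 to $B$ on the far pairs. This is a metric, since its off-diagonal entries lie in $[20,40]$.

The matrix $19+|a-b|$ is a tree matrix. It lies below $d$ and has error at most $1+3\zeta$. Hence $\tau_0\le1+3\zeta$.

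Let $\mathcal K$ consist of the matrices obtained from $B$ by lowering each of the four cherry distances by any amount in $[0,2]$. They are tree metrics with the topology of $B$, with internal edges of length at least $\zeta$, and with error 2. We show that $\mathcal K$ is a trap with $r=\zeta/4$.

Let $U\le d$ be a tree matrix with error at most 2 and within $\zeta/4$ of $\mathcal K$. For members of $\mathcal K$, the smallest of the three sums of any quadruple is at least $2\zeta$ below the other two. So the two sums that are equal for $B$ are also equal for $U$, and hence for $v=U-B$. Moreover, $v\le0$ on near pairs and $v\ge0$ on far pairs.

Quadruples with two points in each copy show that $v((a,0),(b,1))=\alpha_a-\beta_b$ for some numbers $\alpha_a,\beta_b$. The sign conditions give
$$\alpha_1\le\beta_2\le\alpha_4\le\beta_4\le\alpha_2\le\beta_1\le\alpha_3\le\beta_3\le\alpha_1 .$$
So $v=0$ between the two copies.

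Quadruples with three points in one copy now give $v_{13}=v_{23}=v_{24}=v_{14}$ within that copy. The pair 13 is far and the pair 23 is near, so these four values vanish. Thus $v$ is supported on the cherries, where $-2\le v\le0$. This means $U\in\mathcal K$.

The trap has error 2, and the local minimizers constructed above have error at least $2-\zeta/4$. Taking $\zeta$ small proves (2). ∎

### B.7 Proof of Proposition 4.2

Let $c=10a$, and define
$$d_{14}=d_{23}=c,\qquad d_{12}=d_{34}=c-1,\qquad d_{13}=d_{24}=c-a .$$
Lowering $d_{14}$ and $d_{23}$ by 1 gives a tree metric, so $\Lambda_\nu\le\nu$.

Let $D_{12}=D_{34}=c-a-\frac12$, and let the other four entries of $D$ equal $c-a$. This is a tree metric below $d$, of value $\nu a$.

For $D'\le d$ close to $D$, the sum $D'_{12}+D'_{34}$ is still the smallest. If $D'$ has error $E'$, then
$$\delta(D')\ge\tfrac12(D'_{14}+D'_{23}-D'_{13}-D'_{24})\ge a-E' .$$
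Its value is therefore at least $\nu E'+(a-E')_+\ge\nu a$, so $D$ is a local minimizer. ∎

### B.8 Proof of Theorem 4.3

Write $\tau=\tau_0$, and fix a tree matrix $T\le d$ with error $\tau$. We join an arbitrary $D$ in the set to $T$. After adding a common constant to $d$, $D$ and $T$, we may assume that all three are metrics. Note that $-E\le D-T\le\tau$.

**Compatible base points.** As in [12], we pass between the two injective hulls by adding constants. If $f$ is admissible for $T$, then $f+\tau/2$ is admissible for $D$. If $f$ is admissible for $D$, then $f+E/2$ is admissible for $T$. By (H1), the map
$$f\mapsto\pi_T\big(\pi_D(f+\tau/2)+E/2\big)$$
is a continuous self-map of the compact convex set of $T$-admissible functions bounded by $\operatorname{diam}T$. Brouwer's theorem gives a fixed point $k$.

Let $h=\pi_D(k+\tau/2)$ and $g=h-k$. Then $h$ is extremal for $D$, $k$ is extremal for $T$, and $-E/2\le g\le\tau/2$. Since $E\ge3\tau$,
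$$\max g-\min g\le\tfrac12(E+\tau)\le E-\tau.\tag{B.9}$$

**The path.** For all $x,y\in X$, including $x=y$, and for $t\in\mathbb R$, put
$$a_{xy}=\tfrac12(h_x+h_y-D_{xy}),\qquad b_{xy}=\tfrac12(k_x+k_y-T_{xy})+t,\qquad m=\min(a,b).$$
Define $P^t_{xy}=m_{xx}+m_{yy}-2m_{xy}$. Explicitly,
$$P^t_{xy}=\max\big\{D_{xy}-(g_x-t)_+-(g_y-t)_+,\ \ T_{xy}-(t-g_x)_+-(t-g_y)_+\big\}.$$
This path is continuous. It equals $D$ for large $t$ and $T$ for very negative $t$, and it satisfies $P^t\le d$.

If $g_x,g_y\le t$, then $P^t_{xy}\ge D_{xy}\ge d_{xy}-E$. If instead $g_x>t$, say, then (B.9) gives
$$P^t_{xy}\ge T_{xy}-(t-g_y)_+\ge d_{xy}-\tau-(E-\tau).$$
So the error of $P^t$ is at most $E$.

**The hyperbolicity.** It remains to show, for any four distinct points labelled $1,2,3,4$, that
$$\min(m_{12}+m_{34},\ m_{14}+m_{23})\le m_{13}+m_{24}+\varepsilon.\tag{B.10}$$
The argument is an asymmetric version of the usual proof that $\delta\le2\delta_w$. If $m_{13}$ and $m_{24}$ both come from $a$, or both from $b$, then (B.10) follows from the four-point inequality for $D$ or for $T$. By symmetry, we may therefore assume $m_{13}=a_{13}$ and $m_{24}=b_{24}$.

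By (H2), $a_{xz}\ge\min(a_{xy},a_{yz})-\varepsilon$ and $b_{xz}\ge\min(b_{xy},b_{yz})$. Among the sides of the 4-cycle $1234$ we can thus choose two sets:

- a set $A$, with one side from $\{12,23\}$ and one from $\{14,34\}$, on which $m\le m_{13}+\varepsilon$;
- a set $A'$, with one side from $\{12,14\}$ and one from $\{23,34\}$, on which $m\le m_{24}$.

If either set consists of two adjacent sides, then one of them is opposite to a side of the other set, and (B.10) follows. Otherwise each set is a pair of opposite sides. The left-hand side of (B.10) is then at most
$$\min\{2(m_{13}+\varepsilon),\ 2m_{24}\}\le m_{13}+m_{24}+\varepsilon .$$
Hence $\delta(P^t)\le\varepsilon$ for every $t$. ∎
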